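\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Sharp rates in the Marchenko-Pastur law]{Sharp rates in the Marchenko-Pastur law under a conditional variance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n\times N$ real random matrices with $N\asymp n$ and finite fourth moments, assuming no independence. Let $\theta\ge 1/n$ bound, in mean, the bias and the variance of the normalized quadratic forms of a row given the earlier rows. We show that the expected empirical spectral distribution is within $O(\sqrt\theta)$ of the Marchenko-Pastur law in Kolmogorov distance, and that the mean error averaged against the Marchenko-Pastur density is $O(\theta\log(2/\theta))$. Both orders are attained by square matrices. Under the moment conditions of O'Rourke, this raises the exponent in his rate from $1/22$ to $1/2$. Under the same conditions we obtain the optimal exponent $1$, up to logarithms, at each point of the bulk.
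\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $A_n$ be an $n\times N$ real random matrix, and put $c_n:=N/n$ and $M_n:=\frac1nA_nA_n^\T$. The empirical spectral distribution $F^{M_n}(x)$ is the proportion of eigenvalues of $M_n$ that are at most $x$. The Marchenko-Pastur distribution function $F_c$ has an atom of size $(1-c)_+$ at zero and the density
$$p_c(x)=\frac{\sqrt{(x-a_-)(a_+-x)}}{2\pi x},\qquad a_-<x<a_+,\qquad a_\pm=(1\pm\sqrt c)^2 .$$
We are interested in the size of $\Delta_n(x):=|F^{M_n}(x)-F_{c_n}(x)|$. For functions, $\|\cdot\|$ is the supremum norm. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the spectral, trace and Hilbert--Schmidt norms.

Convergence to $F_c$ goes back to Marchenko and Pastur \cite{MP}. For independent isotropic rows $r$, Bai and Zhou \cite{BZ} and Pajor and Pastur \cite{PP} showed that it suffices to have $\var(r^\T Br/n)\to0$ for bounded matrices $B$. Yaskov gave necessary and sufficient conditions in \cite{Y2}.

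Dependent rows were treated by Adamczak \cite{A}, O'Rourke \cite{O}, and Merlev\`ede, Peligrad and Peligrad \cite{MPP}. The qualitative result closest to ours is \cite[Lemma 3.6]{Y2}. It gives convergence in probability when the quadratic forms of each row concentrate given the earlier rows, but it gives no rate.

Nearly optimal rates are known under stronger hypotheses. G\"otze and Tikhomirov \cite{GT} treat independent entries. The local laws of Pillai and Yin \cite{PY}, Fan, Ma, Paquette and Wang \cite{FMPW}, and Ma and Misiakiewicz \cite{MM} need independent rows whose quadratic forms concentrate on the scale $n^{o(1)}\|B\|_2$ with overwhelming probability. Other quantitative bounds for independent rows are in \cite{Ch,L}.

For dependent rows, O'Rourke \cite{O} introduced a condition {\bf C0} with moment parameters $q_n,\gamma_n,\rho_n$. It includes the requirement that groups of rows at distance greater than $\beta_n=o(\sqrt n)$ be independent. Assuming also $c_n\ge1$ and $\E\|M_n\|=O(1)$, he proved
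\begin{equation}\label{eq:old}
\|\E F^{M_n}-F_{c_n}\|=O\Big(\big(q_n+\gamma_n+\rho_n+(\beta_n+1)^2/n\big)^{1/22}\Big).
\end{equation}

Here we determine the worst-case order of the error in terms of the conditional bias and variance of quadratic forms, and then obtain better bounds under O'Rourke's moment conditions. Throughout, $A_n=(\zeta_{ki})$ has finite fourth moments. Its rows $r_1,\dots,r_n$, written as column vectors, are adapted to a filtration $(\mathcal F_k)_{k=0}^n$, for instance the natural one. We write $\E_k$, $\Prob_k$, $\var_k$ for conditioning on $\mathcal F_k$.

\begin{definition}\label{def:theta}
Let $\Sigma_k:=\E_{k-1}[r_kr_k^\T]$ and
$$\varepsilon_k:=\frac1n\|\Sigma_k-I\|_1,\qquad \delta_k:=\sup_{\|B\|\le1}\var_{k-1}\Big(\frac1nr_k^\T Br_k\Big),$$
where $B$ is real symmetric. Put $\theta_n:=\frac1n+\max_k\E(\varepsilon_k+\delta_k)$.
\end{definition}

\begin{definition}[Condition {\bf C1}]\label{def:C1}
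The matrix $A_n$ obeys {\bf C1} with parameters $q_n,\gamma_n,\rho_n$ if, for every $k$,
\begin{enumerate}[(i)]
\item $\frac1n\sum_i\E|\E_{k-1}[\zeta_{ki}^2]-1|\le q_n$;
\item $\frac1{n^2}\sum_{i,j}\E|\E_{k-1}[\zeta_{ki}^2\zeta_{kj}^2]-1|\le\rho_n$;
\item almost surely, for distinct $i,j,l,m$,
$$|\E_{k-1}[\zeta_{ki}\zeta_{kj}]|+|\E_{k-1}[\zeta_{ki}^2\zeta_{kj}\zeta_{kl}]|\le\frac{\gamma_n}{\sqrt n},\qquad |\E_{k-1}[\zeta_{ki}\zeta_{kj}\zeta_{kl}\zeta_{km}]|\le\frac{\gamma_n}n .$$
\end{enumerate}
We put $\gamma_n^*:=\gamma_n+1/n$ and $\omega_n:=q_n+\rho_n+\gamma_n^*$.
\end{definition}

\begin{remark}
Condition {\bf C0} imposes (i)--(iii) conditionally on all the other rows. By Jensen's inequality it implies {\bf C1}, once $\gamma_n$ is multiplied by a constant. We drop its three remaining requirements: centering, uniformly bounded fourth moments, and independence of distant rows.
\end{remark}

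In the following results $c_0^{-1}\le c_n\le c_0$. The letter $C$ denotes constants depending only on $c_0$ and, in Theorem \ref{thm:bulk} and its proof, on $\alpha_0$.

\begin{theorem}\label{thm:rate}
If $\theta_n\le1$, then
\begin{gather}
\|\E F^{M_n}-F_{c_n}\|\le\sup_x\E\Delta_n(x)\le C\sqrt{\theta_n},\label{eq:kol}\\
\frac12\,\E\|F^{M_n}-F_{c_n}\|^2\le\E\int\Delta_n(x)\,p_{c_n}(x)\,dx\le C\theta_n\log\frac2{\theta_n}.\label{eq:L1}
\end{gather}
If $A_n$ obeys {\bf C1} and $\omega_n\le1$, then $\theta_n\le C\omega_n$, both bounds hold with $\omega_n$ in place of $\theta_n$, and
\begin{equation}\label{eq:C1}
\sup_x\E\Delta_n(x)\le C\Big(\sqrt{q_n+\rho_n}+\gamma_n^*\log^2\frac2{\gamma_n^*}\Big).
\end{equation}
\end{theorem}

Neither \eqref{eq:kol} nor \eqref{eq:L1} can be improved by more than a constant factor.

\begin{theorem}\label{thm:sharp}
For $1/n\le t\le2^{-8}$ there is an $n\times n$ random matrix with $\Sigma_k=I$ for all $k$ and $\theta_n\le13t$ such that
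$$\|\E F^{M_n}-F_1\|\ge\frac{\sqrt t}8,\qquad \E\|F^{M_n}-F_1\|^2\ge\frac t{32}\log_2\frac1t .$$
\end{theorem}

Under {\bf C1}, and also in the setting of Bai and Zhou, the square root disappears in the bulk.

\begin{theorem}\label{thm:bulk}
Let $\alpha_0>0$, and let $x\in(a_-,a_+)$ satisfy $\sqrt x\,p_{c_n}(x)\ge\alpha_0$.
\begin{enumerate}[(a)]
\item If $A_n$ obeys {\bf C1} and $\omega_n\le1$, then $\E\Delta_n(x)\le C\omega_n\log^7(2/\omega_n)$.
\item If each $r_k$ is independent of $\mathcal F_{k-1}$, $\E[r_kr_k^\T]=I$ and $\theta_n\le1$, then $\E\Delta_n(x)\le C\theta_n\log^4(2/\theta_n)$.
\end{enumerate}
\end{theorem}

We also strengthen the convergence theorem of \cite{O}. There, almost sure convergence requires {\bf C0} and $\sum_n((\beta_n+1)/\sqrt n)^p<\infty$ for some $p>1$.

\begin{theorem}\label{thm:as}
Let $c_n\to c\in(0,\infty)$. If $\theta_n\to0$, then $\E\|F^{M_n}-F_c\|\to0$. Moreover, $\|F^{M_n}-F_c\|\to0$ almost surely in each of the following cases:
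\begin{enumerate}[(a)]
\item $\frac1n\sum_k(\varepsilon_k+\delta_k)\to0$ almost surely;
\item $\theta_n\to0$, and groups of rows at distance greater than $\beta_n=o(n/\log n)$ are independent.
\end{enumerate}
\end{theorem}

\begin{remark}
The first assertion of Theorem \ref{thm:as} also follows from \cite[Lemma 3.6]{Y2}. The range of $\beta_n$ in (b) appears in \cite[Theorem 3.1]{Y1}. Our main contribution is Theorems \ref{thm:rate}--\ref{thm:bulk}.
\end{remark}

\begin{remark}
The exponent $1$ of $\omega_n$ in \eqref{eq:L1} and Theorem \ref{thm:bulk}(a) is optimal already under independence. For i.i.d.\ $N(0,1+t)$ entries we have $\omega_n\asymp t+1/n$, and the limit $F_c(x/(1+t))$ differs from $F_c(x)$ by order $t$ at each point of $(a_-,a_+)$.

The range of Theorem \ref{thm:bulk} includes a neighborhood of the hard edge when $c_n=1$, but not the soft edges. We do not know whether the exponent $1$ holds there under {\bf C1}. Theorem \ref{thm:sharp} concerns only the larger class defined by $\theta_n$.
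\end{remark}

\begin{example}
Let $N=2n$, and let the rows be independent uniform sign vectors with sum zero. Products of two and of four distinct entries of a row have means $-1/(N-1)$ and $3/((N-1)(N-3))$. The expansion in Appendix \ref{app} then gives $\theta_n=O(1/n)$. So \eqref{eq:kol} gives $O(n^{-1/2})$ and \eqref{eq:L1} gives $O(n^{-1}\log n)$, whereas \eqref{eq:old} gives $O(n^{-1/44})$.
\end{example}

We add the rows one at a time while moving the spectral parameter along a characteristic. Characteristics were used for local laws in \cite{SW,MM}, and rank-one updates with a moving real parameter in \cite{SV,CT}. A martingale method for the Marchenko-Pastur theorem is given in \cite{Y3}.

Two further ideas give the linear rates. The little Grothendieck inequality represents the variance bound by a measure on the spectrum, and the location of this measure stops mattering once we integrate in $x$. For a fixed $x$, we instead resample a few rows so as to keep most diagonal entries of the resolvent bounded.

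\section{Stieltjes Transform}

Write $c=c_n$, $y_k:=r_k/\sqrt n$ and $S_k:=\sum_{j\le k}y_jy_j^\T$. The matrices $S_n$ and $M_n$ have the same nonzero eigenvalues. Hence $\Delta_n(x)=|(\mu_n-\mu)(-\infty,x]|$, where $\mu_n$ puts mass $1/n$ at each eigenvalue of $S_n$, and $\mu$ is the positive measure of mass $c$ obtained by adding an atom $c-1$ at zero to $dF_c$.

For $z=x+i\eta$ with $\eta>0$, let $m=m(z):=\int(\lambda-z)^{-1}d\mu(\lambda)$ and $b=b(z):=1/(1+m)$. The Marchenko-Pastur equation \cite[Chapter 3]{BS} gives, with principal branches,
\begin{equation}\label{eq:mp}
z=-\frac cm+b,\qquad\int\log(\lambda-z)\,d\mu(\lambda)=c\log\frac cm+\log(1+m)-bm .
\end{equation}
For the second identity, note that both sides have derivative $-m$ and equal $c\log(-z)+o(1)$ as $z\to i\infty$. We put
$$h:=\frac\eta{|b|},\qquad\alpha:=|b|\Im m=-\frac{\Im b}{|b|}\in(0,1],\qquad s:=h\alpha=\eta\Im m .$$
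For fixed $x>0$, the number $s$ increases continuously from $0$ to $c$ with $\eta$. We may therefore specify $z$ by $x$ and $s$.

The first lemma is a form of Pleijel's inequality \cite{Pl}.

\begin{lemma}\label{lem:pleijel}
If $\int\arg(\lambda-z)\,d(\mu_n-\mu)$ and $\eta\int(\lambda-z)^{-1}d(\mu_n-\mu)$ have modulus at most $s$, then $\Delta_n(x)\le4s$.
\end{lemma}

\begin{proof}
With $t=(\lambda-x)/\eta$,
$$\Big|\pi\mathbf 1_{\{\lambda\le x\}}+\arg(\lambda-z)+\Re\frac\eta{\lambda-z}\Big|=\int_{|t|}^\infty\frac{2\,dr}{(1+r^2)^2}\le\frac\pi{1+t^2}=\pi\Im\frac\eta{\lambda-z}.$$
Integrating against $\mu_n$ and $\mu$ gives $\pi\Delta_n(x)\le2s+3\pi s$.
\end{proof}

By \eqref{eq:mp}, $u:=1-b=bm$ satisfies $z=1+c-u-c/u$. Thus $|u|<\sqrt c$ and $2u=1+c-z+R(z)$, where $R(z)=\sqrt{z-a_-}\sqrt{z-a_+}$. Let $x\in(a_-,a_+)$. The boundary values satisfy $|b(x)|=\sqrt x$ and $\alpha(x)=\pi\sqrt x\,p_c(x)\le1$.

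Since $\arg R(z)\in[\pi/4,3\pi/4]$, we have $|R(x)|\le|R(z)|\le\sqrt2\Im R(z)=\sqrt2\,|b|(h+2\alpha)$. Since $R(x)$ lies on the positive imaginary axis, $|R(z)-R(x)|^2\le|R(z)^2-R(x)^2|\le\eta(\eta+4\sqrt c)$. These two facts give
\begin{equation}\label{eq:b}
|b(z)-b(x)|\le|b(z)|(2h+3\alpha),\qquad|b(z)-b(x)|\le\eta+c^{1/4}\sqrt\eta .
\end{equation}
Applying the first bound to both $|b|$ and $\Im b$, we find
\begin{equation}\label{eq:alpha}
\pi\sqrt x\,p_c(x)\le4h+7\alpha .
\end{equation}

\begin{lemma}\label{lem:max}
For $0<\tau\le2$ and real $\lambda$, let $f^*_\tau(x,\lambda):=\sup_{\eta>0}|b/(\lambda-z+\tau b)|$. Then $\int f_\tau^*(x,\lambda)^2p_c(x)\,dx\le C/\tau$.
\end{lemma}

\begin{proof}
Let $\phi(z):=z-\tau b(z)$, so that $\Im\phi(z)=|b|(h+\tau\alpha)\ge\eta$. By \eqref{eq:b}, $|\phi(z)-\phi(x)|\le5\Im\phi(z)$, and so $|\lambda-\phi(x)|\le6|\lambda-\phi(z)|$. If $|b(z)|\le2\sqrt x$, the quantity inside the supremum is therefore at most $12\sqrt x/|\lambda-\phi(x)|$.

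If $|b(z)|>2\sqrt x$, then $|b(z)|\le2|b(z)-b(x)|$. The first bound in \eqref{eq:b} gives $4h+6\alpha\ge1$. The second gives $h\ge1/4$ or $h\ge|b|/(16\sqrt c)$, so $h\ge\sqrt x/C$. The quantity is then at most $1/(h+\tau\alpha)\le C/(\tau+\sqrt x)$.

As $p_c(x)\le x^{-1/2}$, we have $\int(\tau+\sqrt x)^{-2}p_c(x)\,dx\le2/\tau$. Also $xp_c(x)=\Im\phi(x)/(\pi\tau)$, so
$$\int\frac{x\,p_c(x)}{|\lambda-\phi(x)|^2}\,dx=\frac1{\pi\tau}\int_{a_-}^{a_+}\Im\frac1{\lambda-\phi(x)}\,dx\le\frac1\tau .$$
The last step is Fatou's lemma. Indeed, $1/(\lambda-\phi(z))$ maps the upper half-plane to itself and is bounded by $1/\eta$, so it is the Stieltjes transform of a measure of mass at most one. (This is the subordination kernel of Biane \cite{Bi}.)
\end{proof}

We will use two forms of the little Grothendieck inequality.

\begin{lemma}[see \cite{Pi}; part (b) is from \cite{H}]\label{lem:GT}
\leavevmode
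\begin{enumerate}[(a)]
\item If $K$ is real positive semidefinite and $v^\T Kv\le\delta$ for all $v\in[-1,1]^N$, then $K\preceq D$ for a diagonal matrix $D$ with $\tr D\le\frac\pi2\delta$.
\item If $\mathcal T$ is a linear map from the complex $N\times N$ matrices, with the spectral norm, to a Hilbert space, then there are states $\varphi_1,\varphi_2$ with $\|\mathcal TB\|^2\le\|\mathcal T\|^2(\varphi_1(B^*B)+\varphi_2(BB^*))$ for all $B$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorems \ref{thm:rate}, \ref{thm:sharp} and \ref{thm:as}}

Fix $z=x+i\eta$ with $32/n\le s\le1$. Put $\tau_k:=1-k/n$ and
$$z_k:=z-\tau_kb,\qquad h_k:=\frac{\Im z_k}{|b|}=h+\tau_k\alpha,\qquad t_k:=\frac\alpha{nh_k}.$$
Since $\alpha\le1$,
\begin{equation}\label{eq:sums}
h_k\ge s,\qquad\frac\alpha{h_k}\le\frac1{s+\tau_k},\qquad\frac1n\sum_{k=0}^{n-1}\frac1{h_k^2}\le\frac1s,\qquad\frac1n\sum_{k=1}^n\frac1{h_k^2}\le\frac2s .
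\end{equation}
The matrix $H_k:=b(S_{k-1}-z_k)^{-1}$ is $\mathcal F_{k-1}$-measurable, and $\|H_k\|\le1/h_k$. Define
\begin{gather*}
\xi_k:=y_k^\T H_ky_k-\frac1n\tr H_k,\qquad\xi_k':=h_k\Big(y_k^\T H_k^2y_k-\frac1n\tr H_k^2\Big),\\
\cR_k:=|\E_{k-1}\xi_k|+|\E_{k-1}\xi_k'|+\var_{k-1}\xi_k+\var_{k-1}\xi_k'+t_k .
\end{gather*}
All the upper bounds rest on the following lemma, which holds for any adapted vectors $y_k$ with finite fourth moments.

\begin{lemma}\label{lem:flow}
There are an absolute constant $C_1$ and a stopping time $\sigma$, with $\{k\le\sigma\}$ determined by $y_1,\dots,y_{k-1}$, such that the following hold. For $k\le\sigma\wedge n$,
\begin{equation}\label{eq:apriori}
\Big|\frac1n\tr H_k-bm\Big|\le\frac s{4h_k}\le\frac14,\qquad\frac1n\|H_k\|_2^2\le\frac{2\alpha}{h_k}.
\end{equation}
With $\Lambda:=\frac1n+\frac1n\sum_{k\le\sigma\wedge n}\cR_k$,
\begin{equation}\label{eq:flow}
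\Prob\Big(\Delta_n(x)>4s,\ \Lambda\le\frac s{C_1}\Big)\le\min\Big\{\frac{C_1\E\Lambda}{ns^2},\ e^{-ns^2/C_1}\Big\}.
\end{equation}
In particular, $\Prob(\Delta_n(x)>4s)\le2C_1\E\Lambda/s$.
\end{lemma}

The proof is in Section \ref{sec:flow}. Both distribution functions vanish for $x<0$ and are at least $(1-c)_+$ for $x\ge0$, so $\Delta_n\le\min(1,c)$. By right continuity it suffices to treat $x>0$. For $s_0\ge32/n$ we have
\begin{equation}\label{eq:layer}
\E\Delta_n(x)\le4s_0+4\int_{s_0<s<\min(1,c)/4}\Prob(\Delta_n(x)>4s)\,ds .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $\theta=\theta_n$. Definition \ref{def:theta} gives
\begin{equation}\label{eq:crude}
\cR_k\le\frac{2\varepsilon_k}{h_k}+\frac{4\delta_k}{h_k^2}+t_k .
\end{equation}
By \eqref{eq:sums}, $\E\Lambda\le C\theta/s$. Hence $\Prob(\Delta_n(x)>4s)\le C\theta/s^2$, and \eqref{eq:layer} with $s_0=32\sqrt\theta$ proves \eqref{eq:kol}.

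We turn to \eqref{eq:L1}. Choose measurably an orthonormal eigenbasis $(v_i)$ of $S_{k-1}$, with eigenvalues $\lambda_i$. Lemma \ref{lem:GT}(a) applies, with $\delta=\delta_k$, to the conditional covariance matrix of $((v_i^\T y_k)^2)_i$. It gives a diagonal majorant $D$ with $\tr D\le2\delta_k$. (If $\delta_k>0$, take the first rational one in a fixed enumeration, so that $D$ is measurable.) Let $\nu_k$ put mass $D_{ii}+\frac1n|v_i^\T(\Sigma_k-I)v_i|$ at each $\lambda_i$. This measure has mass at most $2\delta_k+\varepsilon_k$ and does not depend on $z$.

With $f_k(\lambda):=b/(\lambda-z_k)$ we have $H_k=f_k(S_{k-1})$ and $|h_kf_k^2|\le|f_k|$. Hence
$$\cR_k\le2\int(|f_k|+|f_k|^2)\,d\nu_k+t_k .$$
Let $x\in(a_-,a_+)$ and $s\ge32\theta$. Then $|1/f_k|\ge h_k\ge\theta$, so $|1/f_k+\theta|\le2|1/f_k|$. This gives $|f_k(\lambda)|\le2f^*_{\tau_k+\theta}(x,\lambda)$. Thus, for all such $s$,
$$\Lambda\le\Lambda^*(x):=\frac1n+\frac Cn\sum_{k=1}^n\Big(\int\big(1+f^*_{\tau_k+\theta}(x,\lambda)^2\big)\,d\nu_k(\lambda)+\frac1{n(\theta+\tau_k)}\Big).$$
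By \eqref{eq:flow} and \eqref{eq:layer},
$$\E\Delta_n(x)\le C\theta+4\int_{32\theta}^\infty\Big(\Prob(C_1\Lambda^*(x)>s)+\frac{C_1\E\Lambda^*(x)}{ns^2}\Big)ds\le C\theta+C\E\Lambda^*(x).$$
Lemma \ref{lem:max} now gives
$$\int\E\Lambda^*(x)p_c(x)\,dx\le\frac Cn\sum_{k=1}^n\frac\theta{\theta+\tau_k}\le C\theta\log\frac2\theta .$$
This proves the upper bound in \eqref{eq:L1}.

For the other inequality, suppose $F^{M_n}(x_0)-F_c(x_0)=d>0$. For $x\ge x_0$ we have $\Delta_n(x)\ge F^{M_n}(x_0)-F_c(x)$, so $\int\Delta_np_c\ge d^2/2$. A negative difference is treated in the same way on $[0,x_0]$, using $F^{M_n}(x_0)\ge(1-c)_+$.

Under {\bf C1}, Lemma \ref{lem:quad} in Appendix \ref{app} gives $\theta_n\le C\omega_n$. The two bounds follow with $\omega_n$, since they are trivial when $\omega_n$ is bounded below. Combined with \eqref{eq:apriori} and \eqref{eq:sums}, the same lemma gives
$$\E[\cR_k;\,k\le\sigma]\le C(q_n+\rho_n)(1+h_k^{-2})+\frac{C\gamma_n^*}{s+\tau_k}.$$
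Hence $\E\Lambda\le C(q_n+\rho_n)/s+C\gamma_n^*\log(2/s)$. Now \eqref{eq:layer} with $s_0=32(\sqrt{q_n+\rho_n}+\gamma_n^*)$ proves \eqref{eq:C1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\mathcal L$ be the set of powers of two in $[2n\sqrt t,n/2]$. It has at least $\frac18\log_2(1/t)$ elements, and the smallest is below $4n\sqrt t$. At time $0$ choose a random integer $l$, taking each value $j\in\mathcal L$ with probability $tn^2/j^2$ and the value $0$ otherwise. These probabilities sum to at most $1/3$.

Let $g_k$ be independent standard Gaussian vectors and $\epsilon_k$ independent uniform signs. Put $r_k=g_k$ unless $n-2l<k\le n-l$. In that range put $r_k=(I+\epsilon_kP)^{1/2}g_k$, where $P$ projects onto a $2l$-dimensional subspace orthogonal to the first $n-2l$ rows and determined by them.

Then $\Sigma_k=I$. For $\|B\|\le1$, the conditional variance of $r_k^\T Br_k$ is at most $(\tr PB)^2+8n\le4l^2+8n$ inside the range, and at most $2n$ outside it. The ranges for different values of $l$ are disjoint. Hence $\E\delta_k\le4t+8/n$ and $\theta_n\le13t$.

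The rows in the range with $\epsilon_k=-1$ are annihilated by $P$. So $\dim\ker A_n$ is at least $2l-l-\#\{\epsilon_k=1\}=\#\{\epsilon_k=-1\}$, counting $k$ in the range. Thus $\E[F^{M_n}(0)\mid l]\ge l/(2n)$, while $F_1(0)=0$. The smallest element of $\mathcal L$ gives $\E F^{M_n}(0)\ge\sqrt t/8$. Jensen's inequality gives $\E[F^{M_n}(0)^2]\ge t|\mathcal L|/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
Here $c$ denotes the limit of $c_n$. As $\|F_{c_n}-F_c\|\to0$, the first assertion follows from \eqref{eq:L1}.

In case (a), fix $x>0$ and a small $s>0$. By \eqref{eq:crude}, $\Lambda\to0$ almost surely. By \eqref{eq:flow} and the Borel--Cantelli lemma, $\limsup\Delta_n(x)\le4s$ almost surely. We thus have convergence at all rational $x>0$. It is uniform by monotonicity, because $F_c$ is continuous on $[0,\infty)$ and $F^{M_n}(0)\ge(1-c_n)_+$.

In case (b), fix $\epsilon>0$. Split the rows into blocks of length $l=\lceil(\beta_n+1)/\epsilon\rceil$ separated by gaps of length $\beta_n$, and replace the rows in the gaps by zero. By the rank inequality \cite[Theorem A.44]{BS}, this changes $\|F^{M_n}-F_c\|$ by at most $\epsilon$. The new distance is a function of at most $2n/l$ independent blocks, each of which can change it by at most $l/n$. By McDiarmid's inequality it exceeds its mean by $\epsilon$ with probability at most $e^{-\epsilon^2n/l}$, which is summable. Hence $\limsup\|F^{M_n}-F_c\|\le3\epsilon$ almost surely.
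\end{proof}

\section{Proof of Lemma \ref{lem:flow}}\label{sec:flow}

In this section all constants are absolute. Put $\Gamma_k:=b(S_k-z_k)^{-1}$ and
\begin{gather*}
X_k:=\frac1n\tr\Gamma_k-bm,\qquad Y_k:=h_kX_k,\\
U_k:=\frac1n\sum_{i=1}^N\arg(\lambda_i(S_k)-z_k)-c\arg\frac cm-\frac kn\big(\arg(1+m)-\Im(bm)\big).
\end{gather*}
We regard $Z_k:=(Y_k,U_k)$ as a vector in $\mathbb R^3$. Since $z_0=-c/m$, we have $Z_0=0$. By \eqref{eq:mp} and Lemma \ref{lem:pleijel}, $|Z_n|\le s$ implies $\Delta_n(x)\le4s$. Let $V_k:=(|Z_k|^2+n^{-2})^{1/2}$, and let $\sigma$ be the first $k$ with $V_k>s/8$, or $\infty$ if there is none.

Fix $k\le\sigma\wedge n$. Write $X=X_{k-1}$, and drop the index $k$ from $H,y,\xi,\xi'$. Put
$$\tilde X:=\frac1n\tr H-bm,\qquad w:=y^\T Hy-bm=\tilde X+\xi,\qquad g:=\frac{h_k}n\tr H^2 .$$
With $Q:=y^\T(S_{k-1}-z_k)^{-1}y$ we have $1+w=b(1+Q)$. Since $z_k-z_{k-1}=b/n$, the resolvent identity and the Sherman--Morrison formula give
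\begin{equation}\label{eq:update}
\Gamma_{k-1}=H\Big(I+\frac Hn\Big)^{-1},\qquad\Gamma_k-\Gamma_{k-1}=\frac1nH^2\Big(I+\frac Hn\Big)^{-1}-\frac{Hyy^\T H}{1+w}.
\end{equation}
Here $\|H\|/n\le1/32$. For real $v$ we have the Ward identity $h_k|Hv|^2=\Im(|b|b^{-1}v^\T Hv)$. It yields
\begin{equation}\label{eq:ward}
h_k|Hy|^2=|b|\Im Q\le|1+w|,\qquad|g|\le\frac{h_k}n\|H\|_2^2\le\alpha+|\tilde X| .
\end{equation}

By \eqref{eq:update} and \eqref{eq:ward}, $|\tilde X-X|\le2(\alpha+|\tilde X|)/(nh_k)$. Also $|X|\le s/(8h_k)\le\alpha/8$. Hence $|\tilde X|\le\alpha/5$, and then $|\tilde X-X|\le3t_k\le3s/(32h_k)$. This proves \eqref{eq:apriori}.

We now compute the increments. Let $J:=h_ky^\T H^2y/(1+w)$. Then $|J|\le1$ by \eqref{eq:ward}, and $J(1+w)=g+\xi'$. Therefore $|g-J|\le|w|+|\xi'|$ and
$$g-J=Jw-\xi'=gw-\xi'+O(|w|^2+|\xi'|^2).$$
Taking the trace in \eqref{eq:update} and using $h_{k-1}=h_k+\alpha/n$, we get
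\begin{equation}\label{eq:dY}
\begin{split}
n(Y_k-Y_{k-1})&=g-J-\alpha X+O(t_k)\\
&=(g-\alpha)X+g\xi-\xi'+O(|X|^2+|\xi|^2+|\xi'|^2+t_k).
\end{split}
\end{equation}

Adding $yy^\T$ changes $\sum_i\arg(\lambda_i-z_k)$ by $\arg(1+Q)\in[0,\pi)$. This follows from the determinant formula for $S_{k-1}+ryy^\T$ and continuity in $r\in[0,1]$. Moreover $\arg(1+Q)-\arg(1+m)=\arg(1+w)$, as the left side lies in $(-\pi,\pi)$. Moving $z_{k-1}$ to $z_k$ beforehand changes the sum by $-\Im\tr\log(I+H/n)=-\frac1n\Im\tr H+O(t_k)$. Since $|\arg(1+w)-\Im w|\le C|w|^2$ for all $w\ne-1$,
\begin{equation}\label{eq:dU}
\begin{split}
n(U_k-U_{k-1})&=\arg(1+w)-\Im\tilde X+O(t_k)\\
&=\Im\xi+O(|X|^2+|\xi|^2+t_k).
\end{split}
\end{equation}

Write $dZ:=Z_k-Z_{k-1}$. The first lines of \eqref{eq:dY} and \eqref{eq:dU} show that
$$n|dZ|\le C\min\{1,\ |X|+|\xi|+|\xi'|+t_k\}.$$
The term $(g-\alpha)X$ in \eqref{eq:dY} does not cause growth to first order. Indeed, $Y_{k-1}$ is a positive multiple of $X$, so \eqref{eq:ward} gives
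$$\Re\big(\overline{Y_{k-1}}(g-\alpha)X\big)=|Y_{k-1}||X|(\Re g-\alpha)\le|Y_{k-1}|(|X|^2+3t_k).$$
We conclude that
\begin{equation}\label{eq:dZ}
\langle Z_{k-1},\E_{k-1}dZ\rangle\le\frac Cn|Z_{k-1}|(\cR_k+|X|^2),\qquad\E_{k-1}|dZ|^2\le\frac C{n^2}(\cR_k+|X|^2).
\end{equation}
If $\cR_k\le1$, this uses $\E_{k-1}(|\xi|^2+|\xi'|^2)\le\cR_k$. If $\cR_k>1$, it follows from $|dZ|\le C/n$.

By concavity of the square root,
$$V_k-V_{k-1}\le\frac{2\langle Z_{k-1},dZ\rangle+|dZ|^2}{2V_{k-1}},$$
and $V_{k-1}\ge\max(|Z_{k-1}|,1/n)$. Also $|X|^2\le sV_{k-1}/h_{k-1}^2$. Let $\mathcal M$ be the martingale in the Doob decomposition of $V_{k\wedge\sigma}$. Then \eqref{eq:dZ} gives
$$V_{k\wedge\sigma}\le\frac1n+\mathcal M_k+\frac Cn\sum_{j\le k\wedge\sigma}\Big(\cR_j+\frac s{h_{j-1}^2}V_{j-1}\Big).$$
By \eqref{eq:sums}, $\sum_js/(nh_{j-1}^2)\le1$. We apply the discrete Gronwall inequality both pathwise and after taking expectations, and obtain
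$$V_{n\wedge\sigma}\le C\big(\Lambda+\max_k\mathcal M_k\big),\qquad\max_k\E V_{k\wedge\sigma}\le C\E\Lambda .$$
Since $|V_k-V_{k-1}|\le|dZ|$, the second bound and \eqref{eq:dZ} give $\E\mathcal M_n^2\le C\E\Lambda/n$. The increments of $\mathcal M$ are bounded by $C/n$.

On the event in \eqref{eq:flow} we have $\sigma\le n$, so $V_{n\wedge\sigma}>s/8$. For large $C_1$ this forces $\max_k\mathcal M_k\ge s/C$. The maximal inequalities of Doob and Azuma now give \eqref{eq:flow}. The last assertion follows from Markov's inequality and $ns\ge1$. \qed

\section{Proof of Theorem \ref{thm:bulk}}

Let $\omega=\omega_n$ in part (a) and $\omega=\theta_n$ in part (b). Put $L:=\log(2/\omega)$ and $\kappa:=1/L$. We may assume $\kappa\le1/20$. Fix $s$ with $32\omega\le s\le\min(1,c)/4$. By \eqref{eq:alpha}, $h_k\ge(s+\tau_k)/C$, so
\begin{equation}\label{eq:bulksums}
\frac1n\sum_{k=1}^n\frac1{h_k}\le CL,\qquad\frac1n\sum_{j\le k}\frac1{h_j^2}\le\frac C{s+\tau_k}.
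\end{equation}

We will construct vectors $\hat y_1,\hat y_2,\dots$ in succession, using independent auxiliary randomness which we add to the filtration. This does not change the conditional law of $y_k$. From now on $S_k,H_k,\Gamma_k,\sigma,\cR_k,\Lambda$ refer to the sequence $(\hat y_k)$, and we put $\hat y_k=y_k$ for $k>\sigma$. We will show that
\begin{equation}\label{eq:goal}
\E\Lambda+\frac1n\E\#\{k:\hat y_k\ne y_k\}\le C\omega L^j,
\end{equation}
with $j=6$ in (a) and $j=3$ in (b). Lemma \ref{lem:flow} and the rank inequality then give $\Prob(\Delta_n(x)>5s)\le C\omega L^j/s$. Integrating in $s$ as in \eqref{eq:layer} proves the theorem.

At a step $k\le\sigma$ we write $H=H_k$, $y=y_k$, $\hat y=\hat y_k$ and $w_k=\hat y^\T H\hat y-bm$. We write $\xi,\xi'$ for the centered forms of $H$ and $h_kH^2$ evaluated at $y$, and $\hat\xi,\hat\xi'$ for those evaluated at $\hat y$.

\subsection*{Step 1: A majorant for the resolvent}
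Define real positive definite matrices
$$T_k:=\frac I{\sqrt c}+\sum_{j\le k}\Big(\frac2nH_jH_j^*+\frac{\Re(H_j\hat y_j\hat y_j^\T H_j^*)}{|1+w_j|}\Big),$$
where the real part is taken entrywise. Write $|v|_T^2=v^\T Tv$ for real $v$. We have $\|\Gamma_0\|=|u|/c\le1/\sqrt c$. Hence \eqref{eq:update} and the Cauchy--Schwarz inequality give $|v^\T\Gamma_kv'|\le|v|_{T_k}|v'|_{T_k}$. The Ward identity then gives $h_k|\Gamma_kv|^2\le|v|_{T_k}^2$.

Let $T=T_{k-1}$. Since $H=\Gamma_{k-1}(I+H/n)$, we obtain
$$|Hv|\le2|\Gamma_{k-1}v|\le2|v|_T/\sqrt{h_k},\qquad|v^\T Hv'|\le2|v|_T|v'|_T .$$
Put $W:=T(I+h_kT)^{-1}$. Then $W\preceq T$, $\|W\|\le1/h_k$, and $|v|_W^2$ is the minimum of $|v_1|_T^2+|v_2|^2/h_k$ over all decompositions $v=v_1+v_2$. Decomposing $v$ and $v'$ optimally, and then using the Ward identity, we get
\begin{equation}\label{eq:W}
|v^\T Hv'|\le4|v|_W|v'|_W,\qquad|v^\T h_kH^2v|\le h_k|Hv|^2\le4|v|_W^2 .
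\end{equation}

For a real unit vector $v$ let
$$\Psi_k(v):=h_k|\Gamma_kv|^2+\kappa|v|_{T_k}^2=\Im\big(|b|b^{-1}v^\T\Gamma_kv\big)+\kappa|v|_{T_k}^2 .$$
Then $\Psi_0(v)\le K_0:=2/\sqrt c$. Put $\kappa_k:=\kappa+s/h_k\le2$ and
$$a(v):=|v^\T H\hat y|^2,\qquad\bar a(v):=\frac{|Hv|^2}n\le\frac{4\Psi_{k-1}(v)}{nh_k}.$$
If $|\hat\xi|\le3\kappa$, then \eqref{eq:apriori} gives $|w_k|\le\min(3\kappa_k,1/2)$, so $|w_k|/|1+w_k|\le6\kappa_k$. Hence \eqref{eq:update} yields
$$\Psi_k(v)-\Psi_{k-1}(v)\le15\kappa_k\bar a(v)+D(v)+G(v),$$
where
\begin{align*}
D(v)&:=\Im\Big[\frac{|b|}b\Big(\frac1nv^\T H^2v-(v^\T H\hat y)^2\Big)\Big]+13\kappa_k\big(a(v)-\bar a(v)\big),\\
G(v)&:=\frac{2a(v)|w_k|}{|1+w_k|}\mathbf 1_{\{|\hat\xi|>3\kappa\}} .
\end{align*}
Note that $D(v)=\hat y^\T B_v\hat y-\frac1n\tr B_v$ for a predictable real symmetric matrix $B_v$ satisfying $|v'^\T B_vv'|\le C|v^\T Hv'|^2$ for all real $v'$.

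The deterministic numbers $\ell_k:=\prod_{j\le k}(1+60\kappa_j/(nh_j))^{-1}$ lie in $[1/C,1]$, by \eqref{eq:bulksums} and the choice of $\kappa$. The process $\Phi_k(v):=\ell_k\Psi_k(v)$ satisfies
\begin{equation}\label{eq:Phi}
\Phi_k(v)\le\Phi_{k-1}(v)+\ell_k\big(D(v)+G(v)\big).
\end{equation}

\subsection*{Step 2: Good and bad coordinates}
Steps 2--4 prove part (a). Let $\chi(t):=\min\{(t-K_0)_+^2,t_+\}$, a nondecreasing Lipschitz function. Let $K_1>K_0$ solve $(K_1-K_0)^2=K_1$. Call the index $i$ \emph{good} at step $k$ if $\Phi_j(e_i)\le K_1$ for all $j<k$, and \emph{bad} otherwise. Put
$$\cP_k:=\frac1n\sum_{i\text{ good at step }k}\chi(\Phi_k(e_i))+\frac1n\sum_{i\text{ bad at step }k}\Phi_k(e_i),$$
so that $\cP_0=0$. An index that is bad at step $k$ contributes $\Phi_{k-1}(e_i)/n$ to $\cP_{k-1}$, because $\chi(t)=t$ for $t>K_1$. Therefore, at step $k$,
\begin{equation}\label{eq:goodbad}
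\begin{gathered}
\kappa W_{ii}+h_k|He_i|^2\le C\quad\text{for good }i,\\
\frac1n\sum_{i\text{ bad}}\big(\kappa W_{ii}+h_k|He_i|^2\big)\le C\cP_{k-1}.
\end{gathered}
\end{equation}
Let $\Pi$ be the coordinate projection onto the bad indices.

With the notation of Lemma \ref{lem:quad}, put $d_i:=d_i^{(k)}+\gamma_n^*/n$ and $\omega^{(k)}:=\frac1n+\varepsilon_k+\sum_id_i$. Then $\E\omega^{(k)}\le C\omega$, and for predictable symmetric $B$,
\begin{equation}\label{eq:dd}
\E_{k-1}\Big|y^\T By-\frac1n\tr B\Big|^2\le C\sum_{i,j}\min(d_i,d_j)|B_{ij}|^2 .
\end{equation}

\subsection*{Step 3: Resampling}
Put
$$\Omega:=\frac{|\xi|}\kappa+|\xi'|+\frac{|\Pi y|_W^2}{\kappa^2},\qquad p_*:=\E_{k-1}\min(\Omega,\Omega^2).$$
To bound $p_*$, let $B$ be $H$ or $h_kH^2$. Every nonzero entry of $B-\Pi B\Pi$ has a good index, and $|Be_i|\le|He_i|$. So for this part the right side of \eqref{eq:dd} is at most $C\omega^{(k)}/h_k$.

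By \eqref{eq:W}, the centered form of $\Pi B\Pi$ is at most $4|\Pi y|_W^2+\frac4n\tr\Pi W$ in modulus. Moreover
$$\E_{k-1}|\Pi y|_W^2\le\frac1n\tr\Pi W+\frac{\varepsilon_k}{h_k}.$$
If $\Omega\le\Omega_1+\Omega_2$ with $\Omega_1,\Omega_2\ge0$, then $\min(\Omega,\Omega^2)\le4\Omega_1^2+2\Omega_2$. Together with \eqref{eq:goodbad}, these facts give
\begin{equation}\label{eq:p}
p_*\le\frac{C\omega^{(k)}}{\kappa^2h_k}+\frac{C\cP_{k-1}}{\kappa^3}.
\end{equation}

If $p_*=0$, put $\hat y=y$ and $\cB=\emptyset$. If $0<p_*\le1$, let $\cB$ be the union of $\{\Omega>1\}$ and a conditionally independent event of probability $p_*$. Then
\begin{equation}\label{eq:B}
p_*\le\Prob_{k-1}(\cB)\le2p_*,\qquad\E_{k-1}[\Omega\mid\cB]\le2,
\end{equation}
and we put $\Sigma':=\E_{k-1}[yy^\T\mid\cB]$. If $p_*>1$, let $\cB$ be the whole space and $\Sigma':=I/n$. Put $\hat y=y$ off $\cB$, and on $\cB$ let $\hat y$ be a fresh $N(0,\Sigma')$ vector. In all cases $\E_{k-1}[\hat y\hat y^\T]$ is $\Sigma_k/n$ or $I/n$.

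Given $\cB$, the means of $\hat\xi$ and $\hat\xi'$ have modulus at most $2\kappa$ and $2$, respectively. Their variances are $2\tr(\Sigma'B\Sigma'B^*)$, with $B=H$ and $B=h_kH^2$. We have $\Prob_{k-1}(\cB)\Sigma'\preceq\omega^{(k)}I$. Also $\tr(\Sigma'HH^*)\le2/h_k$, by \eqref{eq:ward} and \eqref{eq:B} if $p_*\le1$, and by \eqref{eq:apriori} otherwise. So each variance, multiplied by $\Prob_{k-1}(\cB)$, is at most $4\omega^{(k)}/h_k$.

Off $\cB$ we have $\Omega\le1$. It follows that
\begin{equation}\label{eq:R}
\cR_k\le Cp_*+\frac{C\omega^{(k)}}{h_k}.
\end{equation}
The event $\{|\hat\xi|>3\kappa\}$ lies in $\cB$. On it $\hat\xi$ deviates from its mean given $\cB$ by some $\varsigma>\kappa$, and $|w_k|\le1+\varsigma\le2\varsigma^2/\kappa^2$. Since $\sum_ia(e_i)\le|1+w_k|/h_k$ by \eqref{eq:ward}, we get
\begin{equation}\label{eq:G}
\E_{k-1}\sum_iG(e_i)\le\frac{C\omega^{(k)}}{\kappa^2h_k^2}.
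\end{equation}

\subsection*{Step 4: The mass of the bad coordinates}
For $0\le t\le K_1$ and real $d$ we have $\chi(t+d)\le\chi(t)+2(t-K_0)_+d+d^2$. So \eqref{eq:Phi} gives
\begin{equation}\label{eq:dP}
n(\cP_k-\cP_{k-1})\le\sum_il_iD(e_i)+\sum_{i\text{ good}}D(e_i)^2+C\sum_iG(e_i),
\end{equation}
with predictable weights $0\le l_i\le C$. Since $\|\sum_il_iB_{e_i}\|\le C/h_k^2$, the first sum has conditional mean at most $C\varepsilon_k/h_k^2$.

For the second sum, $D(e_i)^2\le C(a(e_i)^2+\bar a(e_i)^2)$, and $\sum_{i\text{ good}}\bar a(e_i)^2\le C/(nh_k^2)$. A complex linear form $\varphi$ of a centered Gaussian vector satisfies $\E|\varphi|^4\le3(\E|\varphi|^2)^2$. If $p_*>1$, this gives $\E_{k-1}a(e_i)^2\le3\bar a(e_i)^2$.

Suppose $p_*\le1$, and split $\hat y=(I-\Pi)\hat y+\Pi\hat y$. By the Gaussian bound and Jensen's inequality, resampling increases fourth moments of linear forms by a factor of at most $3$. We apply \eqref{eq:dd} to the quadratic form $|e_i^\T H(I-\Pi)y|^2$ and use \eqref{eq:goodbad}:
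$$\sum_{i\text{ good}}\E_{k-1}|e_i^\T H(I-\Pi)\hat y|^4\le\frac C{nh_k^2}+C\sum_{i,j,l\text{ good}}d_j|H_{ij}|^2|H_{il}|^2\le\frac{C\omega^{(k)}}{h_k^2}.$$
For good $i$, \eqref{eq:W} and \eqref{eq:goodbad} give
$$|e_i^\T H\Pi y|^2\le16W_{ii}|\Pi y|_W^2\le C\kappa\Omega .$$
This is at most $C\kappa$ off $\cB$, and by \eqref{eq:B} its mean given $\cB$ is at most $C\kappa$. Using the Gaussian bound on $\cB$, we obtain
$$\sum_{i\text{ good}}\E_{k-1}|e_i^\T H\Pi\hat y|^4\le C\kappa\,\E_{k-1}|H\Pi y|^2\le\frac{C\kappa\cP_{k-1}}{h_k}+\frac{C\varepsilon_k}{h_k^2}.$$

We insert these bounds and \eqref{eq:G} into \eqref{eq:dP}. On $\{k\le\sigma\}$ this gives
$$\E_{k-1}\cP_k\le\Big(1+\frac{C\kappa}{nh_k}\Big)\cP_{k-1}+\frac{C\omega^{(k)}}{n\kappa^2h_k^2}.$$
By Gronwall's inequality and \eqref{eq:bulksums}, $\E\cP_{k\wedge\sigma}\le C\omega L^2/(s+\tau_k)$. Hence \eqref{eq:p} yields
$$\E[p_*;\,k\le\sigma]\le\frac{C\omega L^5}{s+\tau_k}.$$
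Summing over $k$, and using \eqref{eq:R} and $\Prob_{k-1}(\cB)\le2p_*$, we obtain \eqref{eq:goal} with $j=6$.

\subsection*{Step 5: Independent isotropic rows}
We prove part (b). The map $B\mapsto y_k^\T By_k-\frac1n\tr B$ into $L^2$ has squared norm at most $2\delta_k$. By Lemma \ref{lem:GT}(b) there is a \emph{deterministic} real matrix $\mathcal K_k\succeq0$ with $\tr\mathcal K_k\le4\omega$ such that
$$\E_{k-1}\big(|\xi|^2+|\xi'|^2\big)\le2\tr(\mathcal K_kHH^*).$$
Define $p_*$, $\cB$ and $\Sigma'$ as in Step 3, now with $\Omega:=|\xi|/\kappa+|\xi'|$.

This time we do not resample with a Gaussian vector. The set of real matrices $E\succeq0$ with $\tr(EH)=\tr(\Sigma'H)$ is convex, and it is compact because $\Im(H/b)\succ0$. It is cut out by two real linear constraints. The symmetric matrices on a space of dimension at least two have at least three parameters, so its extreme points have rank at most one (compare \cite{Pa}). By Carath\'eodory's theorem, $\Sigma'$ is the second moment matrix of a finitely supported law on $\{v:v^\T Hv=\tr(\Sigma'H)\}$. We choose such a law measurably and draw $\hat y$ from it on $\cB$.

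Then $\E_{k-1}[\hat y\hat y^\T]=I/n$ and $|\hat\xi|\le2\kappa$ always. In \eqref{eq:Phi} we thus have $G(v)=0$ and $\E_{k-1}D(v)=0$. So $\E\Psi_{k\wedge\sigma}(v)\le C$ for every deterministic unit vector $v$. Applying this to the eigenvectors of $\mathcal K_k$, we get
$$\E[p_*;\,k\le\sigma]\le\frac{C\omega L^2}{h_k}.$$
Finally, $|\hat\xi'|\le C$ by \eqref{eq:ward}, so $\cR_k\le Cp_*+t_k$. Summing over $k$ gives \eqref{eq:goal} with $j=3$. \qed

\appendix
\section{Estimate of Quadratic Forms}\label{app}

\begin{lemma}\label{lem:quad}
Under {\bf C1} there are nonnegative $\mathcal F_{k-1}$-measurable variables $q^{(k)}$ and $d_i^{(k)}$, with $\E q^{(k)}\le q_n$ and $\E\sum_id_i^{(k)}\le\rho_n+2c_nq_n$, such that for every complex symmetric $B$,
\begin{gather*}
\frac1n|\tr((\Sigma_k-I)B)|\le q^{(k)}\|B\|+\frac{C\gamma_n}{\sqrt n}\|B\|_2,\\
\E_{k-1}\Big|y_k^\T By_k-\frac1n\tr B\Big|^2\le4\sum_{i,j}\min(d_i^{(k)},d_j^{(k)})|B_{ij}|^2+\frac{C\gamma_n^*}n\|B\|_2^2 .
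\end{gather*}
The sum on the right is at most $\|B\|^2\sum_id_i^{(k)}$. In particular, $\theta_n\le C\omega_n$.
\end{lemma}

\begin{proof}
We drop the index $k$ from the entries. The first bound holds with $q^{(k)}:=\frac1n\sum_i|\E_{k-1}\zeta_i^2-1|$, by (iii) and $\sum_{i,j}|B_{ij}|\le N\|B\|_2$.

For the second, put
$$K_{ij}:=|\E_{k-1}[\zeta_i^2\zeta_j^2]-1|+|\E_{k-1}\zeta_i^2-1|+|\E_{k-1}\zeta_j^2-1|,\qquad d_i^{(k)}:=\frac1{n^2}\sum_jK_{ij}.$$
The diagonal part $\frac1n\sum_iB_{ii}(\zeta_i^2-1)$ has conditional second moment at most
$$\frac1{n^2}\sum_{i,j}K_{ij}|B_{ii}||B_{jj}|\le\sum_id_i^{(k)}|B_{ii}|^2 .$$
In the second moment of $\frac1n\sum_{i\ne j}B_{ij}\zeta_i\zeta_j$ we distinguish three kinds of terms.
\begin{enumerate}[(a)]
\item Equal pairs of indices contribute at most $2n^{-2}\sum_{i\ne j}(1+K_{ij})|B_{ij}|^2$, and $n^{-2}K_{ij}\le\min(d_i^{(k)},d_j^{(k)})$.
\item Pairs with one common index contribute at most $4\gamma_nn^{-5/2}\sum_i(\sum_j|B_{ij}|)^2\le4\gamma_nn^{-5/2}N\|B\|_2^2$.
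\item Disjoint pairs contribute at most $\gamma_nn^{-3}N^2\|B\|_2^2$.
\end{enumerate}
The inequality $|a+a'|^2\le2|a|^2+2|a'|^2$ combines the diagonal and off-diagonal parts. The last assertions follow from $\sum_j|B_{ij}|^2\le\|B\|^2$ and the duality of the trace and spectral norms.
\end{proof}

\end{document}
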